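# ON THE OVERLAP REQUIRED BY THE TWO-SUBDOMAIN SCHWARZ METHOD FOR ELLIPTIC OPTIMAL CONTROL PROBLEMS WITH LOCAL CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much overlap is needed to solve an elliptic optimal control problem by alternating between the local control problems on two subdomains. Any overlap is known to suffice when the control acts everywhere. We show that this fails for local controls. For a rectangle split into two strips, let $m$ be the width of the wider non-overlapped part divided by the width of the overlap. At the continuous level, if $m\le 1/3$, the convergence factor is bounded by an absolute constant less than one, for every measurable control domain and every regularization parameter. For control domains made of layers parallel to the interfaces, the supremum of the convergence factor over the layers, the parameter and the height of the rectangle is exactly $\max\{1/4,m\}$. On polygons, if the control acts on the complement of one subdomain and the overlap is small, the finite element iteration diverges for all sufficiently small parameters and mesh sizes. In the symmetrized iteration, no coarse space of a dimension fixed in advance prevents this.

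**Key words.** Schwarz alternating method, elliptic optimal control problem, local control, convergence factor, coarse space.

## 1. Introduction

We study the optimal control problem

$$\min_{u\in L^2(\Omega_0)}\ \frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\alpha2\|u\|^2_{L^2(\Omega_0)}\tag{1}$$

subject to

$$-\Delta y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega.\tag{2}$$

Here $\Omega\subset\mathbb R^2$ is a Lipschitz polygon, $f,y_d\in L^2(\Omega)$ and $\alpha>0$. The control is extended by zero outside the measurable set $\Omega_0\subseteq\Omega$. With $w=\alpha^{-1}\mathbf 1_{\Omega_0}$, the optimal control is $u=-wp$, where $y,p\in H_0^1(\Omega)$ solve

$$-\Delta y+wp=f,\qquad -\Delta p=y-y_d.\tag{3}$$

The same system arises in semismooth Newton steps for control constraints [7]. There $\Omega_0$ is the current inactive set, so the subdomains cannot be fitted to it in advance.

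Several domain decomposition methods solve (3) through control problems on subdomains. Robin transmission conditions were introduced in [1], and Dirichlet conditions for both $y$ and $p$ are used in [2, 8, 11]. Tan, Gong and Yan [11] treated local controls. They proved that the local problems are solvable whether or not the subdomain meets $\Omega_0$, and that the additive Schwarz operator is nonsingular. Neither proof depends on the size of the overlap.

The closest convergence result is due to Gong, Kwok and Tan [6]. For $\Omega_0=\Omega$ they showed, by a maximum principle, that the alternating method converges uniformly in $\alpha$ whenever it converges for the state equation. For quadratic programs and discrete-time control, convergence is known when the overlap is large relative to the stability constants of the problem [9, 10]. Eliminating $y$ from (3) gives the plate operator $\Delta^2+w$. Transmission conditions for plates are studied in [3, 4].

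In this paper we ask whether the local problems of [11], solved one after the other, lead to the optimal control, and how much overlap this takes. Consider

$$\Omega=(0,1)\times(0,W),\qquad \Omega_1=(0,b)\times(0,W),\qquad\Omega_2=(a,1)\times(0,W),\tag{4}$$

with $0<a<b<1$, and put

$$\delta=b-a,\qquad m=\max\{a,1-b\}/\delta .$$

We prove three results. The first two concern the continuous method on (4).

1. For every measurable $\Omega_0$ and all $\alpha$ and $W$, no real eigenvalue of the iteration lies below $-m$. If $m\le1/3$, the convergence factor is at most an absolute constant $\rho_*<1$ (Theorem 3.4).
2. For layered control domains $\Omega_0=I_0\times(0,W)$, the supremum of the convergence factor over $I_0$, $\alpha$ and $W$ is $\max\{1/4,m\}$ (Theorem 4.3). The critical overlap is therefore half of the larger subdomain.
3. On polygons, a control acting on the complement of $\Omega_1$ makes the finite element iteration diverge if first the overlap, and then $\alpha$ and $h$, are small enough. This also holds for the symmetrized two level method with a coarse space of prescribed dimension (Theorem 5.2).

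For arbitrary control domains, these results place the critical value of $m$ between $1/3$ and $1$. We do not determine it exactly.

Section 2 defines the method. Sections 3 and 4 treat arbitrary and layered control domains. Section 5 deals with finite elements and coarse spaces, and Section 6 gives an explicit example.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$. The convergence factor is the spectral radius, denoted by $\operatorname{spr}$.

## 2. The space decomposition and the alternating method

Let $V=H_0^1(\Omega)$. The bilinear form of (3) is

$$k((y,p),(\phi,\psi))=(y,\phi)-(\nabla p,\nabla\phi)-(\nabla y,\nabla\psi)-(wp,\psi).$$

It induces an isomorphism on $U\times U$ for every closed subspace $U\subset V$ (compare [11, Lemma 5.1]). Indeed, it is a compact perturbation of an isomorphism, and testing a null vector with $(y,-p)$ and then $(p,0)$ gives $y=p=0$.

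Let $\Omega=\Omega_1\cup\Omega_2$ with Lipschitz polygons $\Omega_i$, and let $O=\Omega_1\cap\Omega_2$. We put $V_i=H_0^1(\Omega_i)$ and assume $V=V_1+V_2$. Let $T_i$ be the $k$-orthogonal projection onto $V_i\times V_i$, which is the exact local solver of [11]. With $\Pi_i=I-T_i$, the error operator of the alternating method is

$$E=\Pi_2\Pi_1 .$$

The pair $\Pi_iz$ agrees with $z$ outside $\Omega_i$, and in $\Omega_i$ it solves

$$\Delta y=wp,\qquad-\Delta p=y.\tag{5}$$

Until the end of Section 4 we assume (4). We denote the first coordinate by $x$, and the interfaces by $\Gamma_1=\{x=b\}$ and $\Gamma_2=\{x=a\}$. Solutions of (5) are understood to vanish on $\partial\Omega$. Let $F_i$ map data on $\Gamma_i$ to the trace, on the other interface, of the solution of (5) in $\Omega_i$. Put $G=F_2F_1$.

**Lemma 2.1.** *The operators $E$ and $G$ have the same nonzero spectrum, which consists of eigenvalues $\mu\ne1$. If $\mu=\nu^2$ is one of them, there are solutions $z_i=(y_i,p_i)$ of (5) in $\Omega_i$, not both zero, with $p_i\in H^2(\Omega_i)$ and*

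$$z_2=\nu z_1\ \text{ on }\Gamma_1,\qquad z_1=\nu z_2\ \text{ on }\Gamma_2.\tag{6}$$

*Proof.* Since $Ez$ depends only on the trace $Rz$ on $\Gamma_1$, we have $E=LR$ and $G=RL$ with $L$ bounded.

Split a solution in $\Omega_1$ into the harmonic extension of its data and a remainder. The first part contributes to $F_1$ a Fourier multiplier that tends to zero. The remainder depends compactly on the data by Rellich's theorem. Hence $G$ is compact.

If $GX=\mu X$, take $z_1$ with data $X$ and $z_2$ with data $\nu^{-1}F_1X$. This gives (6). For $\nu=1$ the two solutions would agree in $O$ and form a nonzero null vector of $k$, which is impossible. Finally, $p_2$ is in $H^2$ away from $\Gamma_2$, and $p_2-\nu p_1$ vanishes on $\Gamma_1$. Thus $p_1\in H^2(\Omega_1)$, and the same argument applies to $p_2$. □

## 3. The robustness of the method for arbitrary control domains

For $Q\in\{\Omega_1,\Omega_2,O\}$ let $D(Q)=H^2(Q)\cap H_0^1(Q)$ and

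$$[\phi,\psi]_Q=\int_Q(\Delta\phi\,\Delta\bar\psi+w\phi\bar\psi),\qquad[\phi]_Q=[\phi,\phi]_Q .$$

For functions vanishing on the horizontal sides, let $\phi_j(x)$ denote the coefficients in the orthonormal sine basis of $(0,W)$, and let $\kappa_j=j\pi/W$. If $(\phi_j\bar\psi_j)'$ vanishes at both endpoints for every $j$, then

$$[\phi,\psi]_Q=\sum_j\int(\phi_j''\bar\psi_j''+2\kappa_j^2\phi_j'\bar\psi_j'+\kappa_j^4\phi_j\bar\psi_j)\,dx+\int_Qw\phi\bar\psi.\tag{7}$$

Multiplication by a cutoff with values in $[0,1]$ cannot increase $\int w|\phi|^2$. Bounds independent of $w$ therefore reduce to one-dimensional inequalities. We obtain these from Jacobi's classical substitution $\phi=qv$. For a polynomial $q$ of degree at most three, expansion gives

$$\begin{aligned}((qv)')^2&=q^2v'^2-qq''v^2+(qq'v^2)',\\ ((qv)'')^2&=q^2v''^2+(2q'^2-4qq'')v'^2+\big(2qq'v'^2+2qq''vv'+(q'q''-qq''')v^2\big)'.\end{aligned}\tag{8}$$

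By density, it suffices to prove the next two lemmas for smooth real $\phi$.

**Lemma 3.1.** *There are smooth functions $\chi,\hat\chi:[a,b]\to[0,1]$, equal to $0$ at $a$ and to $1$ at $b$, such that for $j=0,1,2$,*

$$\int_a^b|(\chi\phi)^{(j)}|^2\le\frac b\delta\int_0^b|\phi^{(j)}|^2\qquad\forall\phi\in H^2\cap H_0^1(0,b),\tag{9}$$

$$\int_a^b|(\hat\chi\phi)^{(j)}|^2\le\frac43\int_a^b|\phi^{(j)}|^2\qquad\forall\phi\in H^2\cap H_0^1(a,b).\tag{10}$$

*Proof.* On $(b-L,b)$ put $\sigma=\sigma_L=1-(b-x)/L$ and $q_L=\frac12(b-x)\sigma(1+\sigma)$. By (8),

$$\int((q_Lv)')^2=\int\Big(q_L^2v'^2+\frac{3(b-x)}{2L}\sigma^2(1+\sigma)v^2\Big),$$

$$\int((q_Lv)'')^2=\frac3Lv(b)^2+\int\Big(q_L^2v''^2+\big(\tfrac12+3\sigma^2-\tfrac32\sigma^4\big)v'^2\Big).$$

On $(a,b)$ we have $\sigma_\delta\le\sigma_b$, and all the polynomials in $\sigma$ above increase on $[0,1]$. Taking $\chi=q_\delta/q_b$ and $\phi=q_bv$ gives (9) term by term.

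Now let $\sigma=\sigma_\delta$, $\hat\chi=2\sigma/(1+\sigma)$ and $q=\hat\chi q_\delta=\delta\sigma^2(1-\sigma)$. The boundary term in the second identity of (8) is $4v(b)^2/\delta$. Moreover,

$$-qq''=\sigma^2(1-\sigma)(6\sigma-2)\le\tfrac43\cdot\tfrac32\sigma^2(1-\sigma^2),$$

$$2q'^2-4qq''=\tfrac12+3\sigma^2-\tfrac32\sigma^4-\tfrac12(1-\sigma)^2(1+2\sigma+9\sigma^2).$$

With $\phi=q_\delta v$, this gives (10). □

**Lemma 3.2.** *Let $a\le\delta/3$, and put*

$$\xi=\frac{x-a}\delta,\qquad\chi=\frac{b\xi}x,\qquad\rho=1-\chi,\qquad\gamma=\frac{1+\xi}{2-\xi}.$$

*Then $\frac12\chi^2+\gamma\rho^2\le\frac12$ on $[a,b]$. For $\phi\in H^2\cap H_0^1(0,b)$ and $j=0,1,2$,*

$$\int_a^b\Big(\tfrac12|(\chi\phi)^{(j)}|^2+\gamma|(\rho\phi)^{(j)}|^2\Big)\le\frac{35}{36}\int_0^b|\phi^{(j)}|^2.\tag{11}$$

*Proof.* Rescale so that $\delta=1$. Then $b=1+a$ and $\rho=a(1-\xi)/x$. We have $\gamma\rho\le1/2$, which gives the pointwise bound and the case $j=0$. Since $\gamma$ is increasing and convex, $\int_a^b\gamma\le5/4$ and $\gamma+(1-\xi)\gamma'\le2$.

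Write $\phi=xv$ and $g=v'$. Then $v(b)=0$, $\chi\phi=b\xi v$ and $\rho\phi=a(1-\xi)v$. Integrals without limits are over $(a,b)$.

For $j=1$ we have $\int_0^b\phi'^2=\int_0^bx^2g^2$. After integration by parts, the left side of (11) equals

$$\int(\tfrac12\chi^2+\gamma\rho^2)x^2g^2+a^2\Big(\tfrac12v(a)^2+\int(1-\xi)\gamma'v^2\Big).$$

On $[a,b]$ we have $v^2\le a^{-1}\int x^2g^2$, and $\frac12+\int(1-\xi)\gamma'=\int\gamma$. Hence (11) holds with the constant $\frac12+\frac54a\le\frac{11}{12}$.

For $j=2$, use $x^2g'^2+2g^2\ge(xg^2)'$ on $(0,a)$ to obtain from (8)

$$\int_0^b\phi''^2\ge\int x^2g'^2+2\int g^2+ag(a)^2+2bg(b)^2.\tag{12}$$

The left side of (11) equals

$$\int(\tfrac12\chi^2+\gamma\rho^2)x^2g'^2+\int\big(b^2+2a^2(\gamma+(1-\xi)\gamma')\big)g^2+a^2g(a)^2+b^2g(b)^2 .$$

The inequalities $|g(x)-g(b)|^2\le\log(1/\xi)\int\xi g'^2$ and $x^2\ge4a\xi$ give

$$\int g^2\le2g(b)^2+\frac1{2a}\int x^2g'^2.$$

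Applying this to the portion $\frac52a^2\int g^2$, we bound the left side of (11) by

$$(\tfrac12+\tfrac54a)\int x^2g'^2+(b^2+\tfrac32a^2)\int g^2+a^2g(a)^2+(b^2+5a^2)g(b)^2 .$$

The ratios of these coefficients to those in (12) are at most $\frac{11}{12},\frac{35}{36},\frac13,\frac78$. □

Next we express the eigenvalue problem through cutoffs. Let $\chi_i:[a,b]\to[0,1]$ be smooth, equal to $1$ on $\Gamma_i$ and to $0$ on the other interface. Put $\rho_i=1-\chi_i$. For pairs $\phi,\psi\in D(\Omega_1)\times D(\Omega_2)$ define

$$\mathcal N(\phi,\psi)=[\phi_1,\psi_1]_{\Omega_1}+[\phi_2,\psi_2]_{\Omega_2},\qquad J_\pm\phi=\chi_1\phi_1\pm\chi_2\phi_2,$$

$$\mathcal C(\phi,\psi)=[\rho_1\phi_1,\rho_2\psi_2]_O+[\rho_2\phi_2,\rho_1\psi_1]_O,\qquad\mathcal A(\phi)=[\chi_1\phi_1]_O+[\chi_2\phi_2]_O .$$

The form $\mathcal C$ is Hermitian, and $[J_+\phi]_O+[J_-\phi]_O=2\mathcal A(\phi)$.

**Lemma 3.3.** *Let $\mu=\nu^2\neq0$ be an eigenvalue of $E$ that is not a value of $\rho_1\rho_2$. Then there is a pair $\phi$ with $\mathcal N(\phi,\phi)=1$ such that, for all $\psi$,*

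$$\mathcal N(\phi,\psi)+\frac{\mathcal C(\phi,\psi)}\nu+\frac{[J_-\phi,J_-\psi]_O}{2(\nu-1)}-\frac{[J_+\phi,J_+\psi]_O}{2(\nu+1)}=0.\tag{13}$$

*Proof.* Take $z_1,z_2$ from Lemma 2.1. For a solution of (5) in $Q$ and $\psi\in D(Q)$, Green's formula gives

$$[p,\psi]_Q=-\int_{\partial Q}y\,\partial_n\bar\psi.\tag{14}$$

By (6), $y_1-\nu y_2$ vanishes on $\Gamma_2$ and equals $(1-\mu)y_1$ on $\Gamma_1$. For $\psi_1\in D(\Omega_1)$, the function $\chi_1\psi_1\in D(O)$ has the same normal derivative on $\Gamma_1$ as $\psi_1$. Therefore

$$(\mu-1)[p_1,\psi_1]_{\Omega_1}+[p_1-\nu p_2,\chi_1\psi_1]_O=0.\tag{15}$$

Set $\phi_i=p_i$ in $\Omega_i\setminus O$. In $O$, define $\phi$ by the nonsingular pointwise system

$$p_1=\phi_1+\nu^{-1}\rho_2\phi_2,\qquad p_2=\phi_2+\nu^{-1}\rho_1\phi_1 .$$

By (6), $\phi_i=0$ on $\Gamma_i$. Thus $\rho_i\phi_i$ vanishes there together with its gradient, and its extension by zero across $\Gamma_i$ is in $H^2$. It follows that $\phi_i\in D(\Omega_i)$ and $\phi\ne0$. Substitution in (15) gives

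$$(\mu-1)[\phi_1,\psi_1]_{\Omega_1}+[\chi_1\phi_1-\nu\chi_2\phi_2,\chi_1\psi_1]_O+(\nu-\nu^{-1})[\rho_2\phi_2,\rho_1\psi_1]_O=0 .$$

Add the same identity with the indices exchanged, divide by $\nu^2-1$, and normalize $\phi$. □

**Theorem 3.4.** *Assume (4). Let $\Omega_0$ be any measurable set and let $\alpha>0$.*

*(i) Every real eigenvalue of $E$ satisfies $\mu\ge-m$.*

*(ii) If $m\le1/3$, then $\operatorname{spr}(E)\le\rho_*$, where $\rho_*<1$ is an absolute constant.*

*Proof.* (i) Take $\chi_1$ from (9), and construct $\chi_2$ in the same way after reflection. By (7), $\mathcal A(\phi)\le(1+m)\mathcal N(\phi,\phi)$. If $\mu<0$, then $\nu$ is imaginary, and the real part of (13) with $\psi=\phi$ gives $1-\mu=\mathcal A(\phi)\le1+m$.

(ii) Take the cutoffs from Lemma 3.2, and rescale so that $\delta=1$. Reflection of the overlap changes $\gamma$ into $1/\gamma$. Formula (7) applies to $\mathcal C$, because $\rho_i\phi_i$ has a double zero on $\Gamma_i$. Using $2|st|\le\gamma|s|^2+\gamma^{-1}|t|^2$ in each term, we obtain for every pair $\phi$

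$$\tfrac12\mathcal A(\phi)+|\mathcal C(\phi,\phi)|\le\tfrac{35}{36}\mathcal N(\phi,\phi).\tag{16}$$

Let $\mu=\nu^2$ be an eigenvalue with $|\mu|>1/4$ and $\operatorname{Re}\nu\ge0$. Lemma 3.3 applies, since $\rho_1\rho_2\le\xi(1-\xi)\le1/4$. The real part of (13) with $\psi=\phi$ reads

$$1-\tfrac12\mathcal A(\phi)+\operatorname{Re}(\nu^{-1})\,\mathcal C(\phi,\phi)=(1-|\mu|)\Big(\frac{[J_-\phi]_O}{4|\nu-1|^2}+\frac{[J_+\phi]_O}{4|\nu+1|^2}\Big).$$

By (16) this is impossible for $|\mu|\ge1$. For $1/4<|\mu|<1$ we have $|\nu|^{-1}-1\le2(1-|\mu|)$ and $[J_+\phi]_O\le4$. Hence

$$\frac1{36}\le(1-|\mu|)\Big(3+\frac{[J_-\phi]_O}{4|\nu-1|^2}\Big).\tag{17}$$

To bound the last quotient, let $g=J_-\phi\in D(O)$ and $\theta=3\xi^2-2\xi^3$. Define

$$\psi_1=\theta g/\chi_1,\qquad\psi_2=-(1-\theta)g/\chi_2 .$$

The two multipliers are cubic polynomials in $\xi$ with absolutely bounded coefficients. They vanish on $\Gamma_2$ and $\Gamma_1$, respectively, so the zero extensions of $\psi_i$ lie in $D(\Omega_i)$. By (7) and the Poincaré inequality in $x$, $\mathcal N(\psi,\psi)\le C[g]_O$ with an absolute constant $C$. Since $J_-\psi=g$, (13) and (16) give

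$$\frac{[g]_O}{2|\nu-1|}\le5\,\mathcal N(\psi,\psi)^{1/2}\le5(C[g]_O)^{1/2}.$$

The quotient in (17) is therefore at most $25C$. This proves (ii) with $\rho_*=1-(108+900C)^{-1}$. □

## 4. The exact convergence factor for layered control domains

Let $\Omega_0=I_0\times(0,W)$ with $I_0\subset(0,1)$ measurable. In the sine basis, $G$ splits into real $2\times2$ blocks $G_\kappa$, $\kappa=\kappa_j$. They belong to the system

$$y''=\kappa^2y+wp,\qquad p''=\kappa^2p-y.\tag{18}$$

For two solutions, the Wronskian $p'\tilde y+y'\tilde p-\tilde p'y-\tilde y'p$ is constant. Consequently, the solutions with $y(l)=p(l)=0$ satisfy, for $x>l$,

$$\begin{pmatrix}p'\\y'\end{pmatrix}=\Lambda(l,x)\begin{pmatrix}y\\p\end{pmatrix},\qquad\Lambda(l,x)=\begin{pmatrix}-t&s\\s&r\end{pmatrix}.$$

We write $\Lambda[X]=X^T\Lambda X$. The identity

$$py'-p'y=ty^2+rp^2=\int_l^x(y^2+wp^2)\tag{19}$$

shows that $t>0$ and $r\ge0$. Differentiating $p'=sp-ty$ gives $s'=\kappa^2-s^2+rt$ and $t'=1-2st$. As $x\downarrow l$, we have $(x-l)s\to1$ and $t\to0$. Comparison then yields

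$$s\ge\frac1{x-l},\qquad t\le\frac{x-l}3.\tag{20}$$

**Lemma 4.1.** *The quotient $t(l,x)/(x-l)$ is nondecreasing in $l$, and $t(0,b)\ge\frac34t(a,b)$.*

*Proof.* The one-dimensional form of (14) and the Cauchy–Schwarz inequality give

$$t(l,x)=\max_{0\ne\phi\in H^2\cap H_0^1(l,x)}\frac{\phi'(x)^2}{\int_l^x\big(\phi''^2+2\kappa^2\phi'^2+(\kappa^4+w)\phi^2\big)}.\tag{21}$$

Both cutoffs of Lemma 3.1 preserve the slope at the right endpoint. The first claim follows from (9), after translation. The second follows from (10), because $\hat\chi\phi$ extends by zero to a function in $H^2(0,b)$. □

**Lemma 4.2.** *Let $X_\kappa=(\kappa^2,1)^T$. Then $(b-l)\Lambda(l,b)[X_\kappa]$ is positive and nonincreasing in $l$.*

*Proof.* Consider a solution that vanishes at $l$ and has fixed data $X$ at a point $x$. Its derivative with respect to $l$ solves (18), vanishes at $x$, and equals $-(y',p')$ at $l$. Constancy of the Wronskian gives

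$$\partial_l\Lambda(l,x)[X]=2p'(l)y'(l)=:c.\tag{22}$$

Now take the data $X_\kappa$ at $b$, and put

$$\mathcal E(x)=\int_l^x\big(p''^2+2\kappa^2p'^2+(\kappa^4+w)p^2\big)=py'-p'y+2\kappa^2pp'.$$

Then $\Lambda(l,b)[X_\kappa]=(py)'(b)=\mathcal E(b)>0$. It remains to prove $\mathcal E(b)\ge c(b-l)$, and we may assume $c>0$.

(i) Suppose that $p>0$ on $(l,b]$. Then $p'(l)>0$ and $y'(l)>0$, so $y$ is positive and convex by (18). By (19), $y/p$ increases. Hence $y\le\kappa^2p$, and $p$ is convex too. It follows that $(py)'(b)\ge2p'(l)y'(l)(b-l)$.

(ii) Otherwise, let $x_0\in(l,b)$ be the last zero of $p$. Put $\eta=-y(x_0)$ and $t=t(l,x_0)$. We have $t\eta=p'(x_0)\ge0$, and $\eta\ne0$ by uniqueness. Applying (22) on $(l,x_0)$ and using Lemma 4.1 gives

$$c=-\eta^2\partial_lt\le\frac{t\eta^2}{x_0-l}.$$

Therefore $\mathcal E(x_0)=t\eta^2\ge c(x_0-l)$, and $\eta^2\ge3c$ by (20).

Let $\hat\kappa=\sqrt2\kappa$ and $\zeta=\hat\kappa(b-x_0)$. On $(x_0,b)$ we have

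$$p''''=\hat\kappa^2p''-(\kappa^4+w)p\le\hat\kappa^2p'',\qquad p''(x_0)=\eta,\qquad p''(b)=0 .$$

The maximum principle and one integration give

$$p''\ge\eta\,\frac{\sinh\hat\kappa(b-x)}{\sinh\zeta},\qquad\hat\kappa p'\ge\eta\,\frac{\cosh\zeta-\cosh\hat\kappa(b-x)}{\sinh\zeta}.$$

Squaring and integrating, we find

$$\mathcal E(b)-\mathcal E(x_0)\ge\eta^2(b-x_0)\frac{\zeta-\tanh\zeta}{\zeta\tanh^2\zeta}\ge\frac{\eta^2}3(b-x_0)\ge c(b-x_0).$$

The middle inequality follows from $\zeta-\tanh\zeta=\int_0^\zeta\tanh^2$ and the concavity of $\tanh$. □

**Theorem 4.3.** *For the decomposition (4) and $\Omega_0=I_0\times(0,W)$,*

$$\sup_{I_0,\ \alpha,\ W}\operatorname{spr}(E)=\max\Big\{\frac14,\ \frac a\delta,\ \frac{1-b}\delta\Big\}.$$

*In particular, the method converges for all these problems if $m<1$, and diverges for some of them if $m>1$.*

*Proof.* Let $\mu$ be an eigenvalue of $G_\kappa$. If $\mu<0$, Theorem 3.4 gives $|\mu|\le m$.

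By Liouville's formula and (20), the block of $F_1$ has determinant

$$\exp\Big(-2\int_a^bs(0,x)\,dx\Big)\le(a/b)^2.$$

The reflected bound holds for $F_2$. A nonreal eigenvalue therefore satisfies $|\mu|=(\det G_\kappa)^{1/2}\le a/b\le m$.

It remains to consider $\mu>0$. Put $\Lambda_1=\Lambda(0,b)$ and $\Lambda_O=\Lambda(a,b)$. Let $\Lambda_R$ be the corresponding matrix for $(b,1)$, with zero data at $1$ and derivatives taken in the direction $-x$. The difference of two successive local solutions vanishes at $a$. Computing its derivatives at $b$ gives

$$(\Lambda_O+\Lambda_R)G_\kappa=\Lambda_O-\Lambda_1.\tag{23}$$

Thus the real symmetric $2\times2$ matrix $\mu(\Lambda_O+\Lambda_R)-\Lambda_O+\Lambda_1$ is singular, and hence semidefinite.

If it is nonnegative, evaluation at $(1,0)^T$ gives $\mu(t_O+t_R)\le t_O-t_1$, so $\mu\le1/4$ by Lemma 4.1. If it is nonpositive, we evaluate at $X_\kappa$. Lemma 4.2 gives $\Lambda_1[X_\kappa]\ge(\delta/b)\Lambda_O[X_\kappa]>0$ and, after reflection, $\Lambda_R[X_\kappa]>0$. Hence $\mu\le1-\delta/b\le m$. This proves the upper bound.

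For the lower bound, suppose that $(b,1)\subset I_0$ and put $\beta=\alpha^{-1/2}$. On $(b,1)$ the function $v=y+i\beta p$ solves $v''=\omega^2v$, where $\omega^2=\kappa^2-i\beta$. Consequently,

$$s_R-i\beta t_R=\omega\coth(\omega(1-b)),\qquad r_R=\beta^2t_R .$$

As $\alpha\to0$, the numbers $t_R,s_R,r_R$ have exact orders $\beta^{-1/2},\beta^{1/2},\beta^{3/2}$. If $I_0$ avoids $(a,b)$, it follows that $(\Lambda_O+\Lambda_R)^{-1}\to\operatorname{diag}(-1/t_O,0)$.

On an uncontrolled interval of length $L$, the entry $t$ equals

$$t_\kappa(L)=\int_0^L\frac{\sinh^2\kappa x}{\sinh^2\kappa L}\,dx ,$$

which tends to $L/3$ as $\kappa\to0$. For $I_0=(b,1)$, equation (23) shows that an eigenvalue of $G_\kappa$ tends, as $\alpha\to0$, to

$$1-t_\kappa(b)/t_\kappa(\delta).\tag{24}$$

Letting $\kappa=\pi/W\to0$ gives $-a/\delta$. By reflection, $I_0=(0,a)$ gives $-(1-b)/\delta$.

Finally, take $I_0=(0,a)\cup(b,1)$. The reflected calculation at $a$ shows that the block of $F_1$, and hence $\Lambda_1$, has a limit as $\alpha\to0$. By weak compactness in (21), $t_1$ decreases to the maximum over functions that vanish on $(0,a)$. As $\kappa\to0$ this maximum tends to $\delta/4$, with maximizer $(x-a)^2(b-x)$ in the limit. An eigenvalue therefore approaches $1-(\delta/4)/(\delta/3)=1/4$. □

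## 5. Finite element discretization and the coarse space

We return to general polygons. Let $V_h\subset V$ be the space of continuous piecewise linear functions on a shape-regular mesh that resolves $\Omega_1$ and $\Omega_2$. Put $V_{i,h}=V_h\cap V_i$, and let $V_{0,h}\subset V_h$ be any coarse space. In this section $T_i$ and $\Pi_i$, $i=0,1,2$, are the discrete projections. The symmetrized two level method has the error operator

$$E_s=\Pi_1\Pi_2\Pi_0\Pi_2\Pi_1 .$$

For $V_{0,h}=\{0\}$, its nonzero eigenvalues are those of $\Pi_2\Pi_1$.

Let $P_i$ be the Ritz projection onto $V_{i,h}$, and put $\mathcal H=I-P_1$. For $\lambda>0$ define

$$a_\lambda(y,\psi)=(1+\lambda)(\nabla y,\nabla\psi)-(\nabla\mathcal Hy,\nabla\mathcal H\psi),\qquad\mathcal Q(y)=(1+\lambda)\|y\|^2-\|\mathcal Hy\|^2 .$$

The $L^2$ norm of a harmonic extension, which enters $\mathcal Q$, is the form used by Glowinski and Pironneau [5] for the clamped plate. Since $a_\lambda$ is coercive, each $u\in L^2(\Omega)$ determines $y_u\in V_{2,h}$ by

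$$a_\lambda(y_u,\psi)=\lambda(u,\psi)\qquad\forall\psi\in V_{2,h}.$$

**Lemma 5.1.** *Let $\Omega_0\cap\Omega_1=\emptyset$. Suppose that $\mathcal Q(y_u)+\lambda\alpha\|u\|^2$ is negative definite on a subspace $U\subset L^2(\Omega_0)$ of dimension $n>\dim V_{0,h}$. Then $E_s$ has a real eigenvalue $\mu\le-\lambda$.*

*Proof.* Write $k[z]=k(z,z)$. Let $\operatorname{ind}$ denote the number of nonpositive eigenvalues of a quadratic form. Put $N=\dim V_h$ and $N_2=\dim V_{2,h}$. The form $k$ is nondegenerate, positive on pairs $(y,0)$ and nonpositive on pairs $(0,p)$. Its index is thus $N$ on $V_h^2$ and $N_2$ on $V_{2,h}^2$.

Since $w=0$ on $\Omega_1$, the first component of $\Pi_1(y,p)$ is $\mathcal Hy$. Hence

$$k[\Pi_1(y,p)]=k(\Pi_1(y,p),(\mathcal Hy,\mathcal Hp))=\|\mathcal Hy\|^2-2(\nabla\mathcal Hy,\nabla\mathcal Hp)-(wp,p).$$

On $V_{2,h}^2$ define $\mathcal F(z)=(1+\lambda)k[z]-k[\Pi_1z]$. For $u\in U$ and $p\in V_{2,h}$,

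$$\mathcal F(y_u,p)=\mathcal Q(y_u)-2\lambda(u,p)-\frac\lambda\alpha\|p\|_{\Omega_0}^2\le\mathcal Q(y_u)+\lambda\alpha\|u\|^2\le0 .$$

The hypothesis makes $u\mapsto y_u$ injective on $U$, so $\operatorname{ind}\mathcal F\ge N_2+n$.

On $V_h^2\times V_{2,h}^2$, complete the square in two ways:

$$\begin{aligned}\lambda k[z]+k[\Pi_1z-z_2]&=\lambda k[z]+k[\Pi_2\Pi_1z]+k[z_2-T_2\Pi_1z]\\&=\lambda k[T_1z]+(1+\lambda)\,k\Big[\Pi_1\Big(z-\frac{z_2}{1+\lambda}\Big)\Big]+\frac{\mathcal F(z_2)}{1+\lambda}.\end{aligned}$$

By Sylvester's law of inertia, $\mathcal B(z)=\lambda k[z]+k[\Pi_2\Pi_1z]$ satisfies $\operatorname{ind}\mathcal B+N_2=N+\operatorname{ind}\mathcal F$. Thus $\operatorname{ind}\mathcal B\ge N+n$. Next,

$$k((\lambda+E_s)z,z)=\mathcal B(z)-k[T_0\Pi_2\Pi_1z].$$

The subtracted term is nonnegative if the second component of $T_0\Pi_2\Pi_1z$ vanishes. This imposes fewer than $n$ linear conditions, so the form on the left has index greater than $N$. For large $\tau$, the symmetric form $k((\tau+E_s)\cdot,\cdot)$ has index $N$. It must therefore be degenerate for some $\tau\ge\lambda$. □

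**Theorem 5.2.** *Fix $\Omega$, $\Omega_1$ and $n\ge1$, with $\Omega_c=\Omega\setminus\overline{\Omega}_1\ne\emptyset$. There is $c_n>0$ with the following property. For every $\Omega_2$ as in Section 2 with $|O|<c_n/2$, there are $\alpha_0,h_0>0$ and a compact set $S\subset\Omega_c$ such that $E_s$ has a real eigenvalue*

$$\mu\le1-c_n/|O|<-1$$

*whenever $S\subset\Omega_0\subset\Omega_c$, $\alpha\le\alpha_0$, $h\le h_0$ and $\dim V_{0,h}<n$.*

*Proof.* We first use the continuous versions of $\mathcal H$, $\mathcal Q$ and $y_u$. Choose an $n$-dimensional space $Y\subset C_c^\infty(\Omega)$ on which the trace on $\partial\Omega_1\cap\Omega$ is injective. By equivalence of norms, there is $c_n>0$ such that

$$\|\mathcal Hv\|_{\Omega_1}^2\ge2c_n\|v\|_\infty^2\qquad\forall v\in Y.$$

Put $\lambda=c_n/|O|-1$.

Let $M$ be the orthogonal complement of $V_1\cap V_2$ in $V_2$ for the Dirichlet inner product. For $v\in Y$, let $\tilde v\in M$ minimize the Dirichlet integral among the elements of $V_2$ that equal $v$ in $\Omega_c$. Truncation shows that $|\tilde v|\le\|v\|_\infty$. Also $\mathcal H\tilde v=\mathcal Hv$. For $\theta\in C_c^\infty(\Omega_c)$ we have $\tilde v-\theta v\in M$ and

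$$\begin{aligned}\mathcal Q(\tilde v-\theta v)&=(1+\lambda)\|\tilde v\|_O^2-\|\mathcal Hv\|_{\Omega_1}^2+\lambda\|(1-\theta)v\|_{\Omega_c}^2\\&\le\big(-c_n+\lambda\|1-\theta\|_{\Omega_c}^2\big)\|v\|_\infty^2 .\end{aligned}$$

Taking $\theta$ close to $1$ in $L^2(\Omega_c)$, we see that $\mathcal Q$ is negative definite on an $n$-dimensional subspace of $M$.

The functions $y_u$ with $u\in C_c^\infty(\Omega_c)$ belong to $M$. They are dense in $M$: an element that is $a_\lambda$-orthogonal to all of them vanishes in $\Omega_c$, so it lies in $V_1\cap V_2$ and is zero. Hence $\mathcal Q(y_u)$ is negative definite on some $n$-dimensional space $U\subset C_c^\infty(\Omega_c)$. Let $S$ contain the supports of its elements. Choose $\alpha_0$ so that $\mathcal Q(y_u)+\lambda\alpha_0\|u\|^2$ is still negative definite.

In both the continuous and the discrete setting,

$$y_u=\lambda(\lambda+P_2P_1P_2)^{-1}P_2(-\Delta)^{-1}u .$$

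The Ritz projections converge strongly in $V$ as $h\to0$, and the inverse has norm at most $1/\lambda$. The discrete forms $\mathcal Q(y_u)$, which involve neither $\alpha$ nor $\Omega_0$, therefore converge on $U$. Lemma 5.1 applies for all sufficiently small $h$. □

## 6. An example

Let $\Omega=(0,1)^2$, $\Omega_0=(\frac12,1)\times(0,1)$ and $b=\frac12$. Thus $\Omega_1$ is the uncontrolled half, and $\Omega_2$ is the controlled half enlarged by $\delta$. Table 1 lists the limit eigenvalue (24) for $\kappa=\pi$. For comparison, it also lists the factor $\sinh(\pi a)/\sinh(\pi(1-a))$ of the same method for the Poisson equation. The entries are evaluations of these closed formulas.

TABLE 1. Limit eigenvalue versus the overlap.

| $\delta$ | 1/4 | 1/8 | 1/16 | 1/32 |
|---|---|---|---|---|
| Poisson equation | 0.17 | 0.42 | 0.65 | 0.81 |
| Local control, $\alpha\to0$ | −0.64 | −2.09 | −5.09 | −11.14 |

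In mechanical terms, a cheap control clamps the plate along $\Gamma_1$. The second local solve removes the slope left there by the first, using the bending moment appropriate to the narrow overlap. The next solve applies this moment to the more flexible plate $\Omega_1$ and overshoots.

Theorem 5.2 also applies to the control domain $(\frac14,\frac34)^2$ used in [11], with $\Omega_1$ the surrounding frame and $\Omega_2$ a slightly enlarged square. This is consistent with the convergence of GMRES reported there. Indeed, $(I-T_1-T_2)^2=\Pi_1\Pi_2$ on the range of $\Pi_1$. A negative eigenvalue $\mu$ of $E$ therefore gives the one level additive operator the eigenvalues $1\pm i\sqrt{|\mu|}$, which stay away from zero.
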